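\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\X}{\mathrm{X}}
\newcommand{\matU}{\mathrm{U}}
\newcommand{\matV}{\mathrm{V}}
\newcommand{\matP}{\mathrm{P}}
\newcommand{\matM}{\mathrm{M}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\transp}{^{\mathsf{T}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{A Short Proof Of Reduced Label Complexity\\ For Tight $\ell_2$ Regression}
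\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Gittens and Magdon-Ismail showed that one can delete $k<n/d$ rows from an $n\times d$ least squares problem, \emph{without seeing the labels}, and lose at most a factor $1+dk^2/(n-dk)^2$ in expectation. We prove their theorem from the normal equations, one triangle inequality and one use of Jensen's inequality. The proof works for any family of $k$-sets that covers the rows evenly. So it is enough to choose among the $n$ cyclic windows of $k$ consecutive rows, and their polynomial algorithm needs no rejection sampling. The result is an $O(nd^2)$ algorithm that saves $\lfloor n/(d+\sqrt n)\rfloor$ labels at approximation ratio $1+d/n$.
\end{abstract}

\section{Introduction}

Features are often cheap, while labels are paid for one at a time. It is natural to ask how many labels can go unbought before a least squares fit becomes noticeably worse.

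Let $\X\in\R^{n\times d}$ be the data, $\yy\in\R^n$ the labels, and $\ww_*$ the minimizer of $\norm{\X\ww-\yy}^2$. The statistical error of $\ww_*$ is typically of order $d/n$, so a random estimate $\ww$ is called \emph{tight} if, for every $\yy$,
\begin{equation}\label{eq:tight}
\Exp[\norm{\X\ww-\yy}^2]\le(1+d/n)\norm{\X\ww_*-\yy}^2.
\end{equation}
Gittens and Magdon-Ismail \cite{GM} obtained a tight estimate that leaves $\lfloor n/(d+\sqrt n)\rfloor$ labels unread. We give a short, self-contained proof of their result, with the same hypotheses and constants.

\medskip\noindent{\bf Notation.}
As in \cite{GM}, $\X$ has rank $d$ and none of its rows $\xx_i\transp$ is zero. Its thin SVD is $\X=\matU\Sigma\matV\transp$, and $\uu_i\transp$ is row $i$ of $\matU$. The leverage scores $\ell_i=\norm{\uu_i}^2$ are positive and sum to $d$. The optimal residual is $\rr=\X\ww_*-\yy$, and $\matU\transp\rr=\mathbf 0$.

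For a nonempty $A\subseteq[n]=\{1,\ldots,n\}$, we write $\matU_A$ and $\rr_A$ for the restrictions to the rows in $A$. Put $\matP_A=\matU_A\matU_A\transp$ and $\ell_A=\sum_{i\in A}\ell_i$. The spectral norm of $\matU_A$ is at least the norm of each of its rows, and at most both $\norm{\matU}_2=1$ and $\norm{\matU_A}_F$. Hence
\begin{equation}\label{eq:norms}
0<\max_{i\in A}\ell_i\le\norm{\matP_A}_2=\norm{\matU_A}_2^2\le\min\{1,\ell_A\}.
\end{equation}
Let $\ww_A^-$ be a least squares fit to the rows outside $A$. It is unique when $\norm{\matP_A}_2<1$. Runtimes count arithmetic operations, and the SVD of an $a\times b$ matrix is charged $O(ab\min\{a,b\})$, as in \cite{GM}.

\subsection{$\ell_2$ Regression From A Subset Of The Labels}

Three lines of earlier work are relevant.
\begin{enumerate}[label={(\alph*)},itemsep=0pt]
\item {\bf Keep a few rows.}
Chen and Price \cite{CP} get a $(1+\epsilon)$-approximation from $O(d/\epsilon)$ labels, which promises no saving at $\epsilon=d/n$. A standard way to analyze subsampled regression is to write its normal equations in the basis $\matU$ and apply Pythagoras \cite[Lemma 1]{DMMS}. We borrow this device.

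\item {\bf Measure the effect of deleting given rows.}
The excess error of $\ww_A^-$ is, up to scaling, Cook's distance for the set $A$. Exact formulas for it, and bounds through the top eigenvalue or the trace of $\matP_A$, are classical \cite{CW80}, \cite[Section 3.6]{CW82}.

\item {\bf Delete a random set of rows.}
This is the approach of \cite{GM}, whose proof is the only earlier one we know. It derives an exact deletion formula from the Woodbury identity, bounds the spectrum of the resulting quadratic form, and averages over all $\binom nk$ sets. Making this an algorithm takes three more steps: a sampler for additive set weights, a rejection scheme built on that sampler, and a counting lemma to bound the acceptance rate.
\end{enumerate}
We keep the weight function of \cite{GM} and their idea of bounding its average by convexity. Two observations replace the rest.
\begin{enumerate}[label={(\roman*)},itemsep=0pt]
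\item At $\ww_A^-$, only the deleted rows contribute to the gradient of the full error. The triangle inequality then gives the deletion bound directly, with no matrix inverse and no exact formula.
\item The average involves only sums over single rows. It can therefore be taken over $n$ cyclic windows, and these are few enough to list. Using a circle to cover points evenly is an old idea, found in Katona's cycle method \cite{K} and the circular block bootstrap \cite{PR}.
\end{enumerate}

\subsection{Our results}

Throughout, for $0<t\le1$,
\[
f(t)=\frac{(1-t)^2}{t}=\frac1t-2+t.
\]
This function is nonnegative, convex and decreasing on $(0,1]$. The main theorem of \cite{GM}, their Theorem 3.1, says that if $1\le k<n/d$ and a $k$-set $A$ is drawn with probability proportional to $f(\norm{\matP_A}_2)$, then
\begin{equation}\label{eq:main}
\Exp[\norm{\X\ww_A^--\yy}^2]\le\left(1+\frac{dk^2}{(n-dk)^2}\right)\norm{\X\ww_*-\yy}^2.
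\end{equation}
Theorem~\ref{thm:main} contains this statement, for exactly this distribution. Applied to cyclic windows, it also gives an algorithm that achieves \eqref{eq:main} and picks $A$ in $O(n)$ time from the leverage scores (Theorem~\ref{thm:window}). By comparison, the runtime bound in \cite{GM} assumes $n\ge8dk$ and grows with $\mu=\frac1n\sum_i1/\ell_i$, which is not bounded in terms of $n$ and $d$.

Sampling from the original distribution is thus unnecessary. To recover that part of \cite{GM} as well, Theorem~\ref{thm:exact} gives a short exact sampler whose runtime bound does not involve $\mu$.

\medskip\noindent{\bf Remainder of the paper.}
After a brief discussion, Section~\ref{sec:main} gives the whole proof of \eqref{eq:main}, and Section~\ref{sec:sampling} gives the algorithms.

\subsection{Discussion}

Gittens and Magdon-Ismail ask whether a tight estimate can save $\Omega(n)$ labels, and they suggest reweighting the rows that are kept. Our argument accepts weights with little change. Appendix~\ref{app:weights} uses this to save $\lfloor n/28\rfloor$ labels when $n\ge d^2$. It also shows that the unweighted fit cannot always save more than $2\sqrt n$ labels when $d=1$. The main proof does not depend on the appendix, and we leave the linear saving open for $n<d^2$.

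\section{Reducing Label Complexity By $k$}
\label{sec:main}

Let $\Delta_A=\norm{\X\ww_A^--\yy}^2-\norm{\rr}^2$ be the excess error from deleting $A$. The following bound is known \cite{CW82,GM}; we prove it directly.

\begin{lemma}\label{lem:delete}
If $\norm{\matP_A}_2\le\lambda\le1$, then $f(\lambda)\,\Delta_A\le\norm{\rr_A}^2$.
\end{lemma}
\begin{proof}
The residual $\ee=\X\ww_A^--\yy$ differs from $\rr$ by a vector in the column space of $\X$, so $\ee=\rr+\matU\zz$ for some $\zz\in\R^d$. Since $\matU\transp\rr=\mathbf 0$, we have $\Delta_A=\norm{\zz}^2$ and $\zz=\matU\transp\ee=\sum_ie_i\uu_i$. The normal equations for $\ww_A^-$ say that $\sum_{i\notin A}e_i\xx_i=\mathbf 0$, and hence $\sum_{i\notin A}e_i\uu_i=\mathbf 0$ because $\xx_i=\matV\Sigma\uu_i$. Only the rows in $A$ remain:
\[
\zz=\matU_A\transp\ee_A=\matU_A\transp\rr_A+\matU_A\transp\matU_A\zz .
\]
By the triangle inequality, $\norm{\zz}\le\sqrt\lambda\,\norm{\rr_A}+\lambda\norm{\zz}$. Subtract $\lambda\norm{\zz}$, square, and divide by $\lambda$.
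\end{proof}

Call a nonempty family $\cF$ of $k$-subsets of $[n]$ \emph{balanced} if every index lies in a fraction $k/n$ of its sets. For each $A\in\cF$, fix a number $\lambda_A$ with
\[
\norm{\matP_A}_2\le\lambda_A\le\min\{1,\ell_A\}.
\]
By \eqref{eq:norms}, either endpoint is a valid choice, and neither depends on $\yy$. Define the probabilities
\[
p_A=\frac{f(\lambda_A)}{\cZ},\qquad\text{where }\cZ=\sum_{A\in\cF}f(\lambda_A).
\]

\begin{theorem}\label{thm:main}
Let $1\le k<n/d$ and let $\cF$ be balanced. Then $\cZ>0$, and deleting $A\in\cF$ with probability $p_A$ achieves \eqref{eq:main} for every $\yy$.
\end{theorem}
\noindent
The family of all $k$-sets is balanced by symmetry. With this family and $\lambda_A=\norm{\matP_A}_2$, the statement is \cite[Theorem 3.1]{GM}.
\begin{proof}
Let $\avg{\cdot}$ denote the uniform average over $A\in\cF$. Balance gives
\begin{equation}\label{eq:balance}
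\avg{\norm{\rr_A}^2}=\frac kn\norm{\rr}^2
\qquad\text{and}\qquad
\avg{\lambda_A}\le\avg{\ell_A}=\frac{dk}{n}<1.
\end{equation}
Since $f$ is convex and decreasing, $\avg{f(\lambda_A)}\ge f(\avg{\lambda_A})\ge f(dk/n)>0$. So $\cZ>0$, and by Lemma~\ref{lem:delete},
\[
\Exp[\Delta_A]
=\frac{\avg{f(\lambda_A)\Delta_A}}{\avg{f(\lambda_A)}}
\le\frac{(k/n)\norm{\rr}^2}{f(dk/n)}
=\frac{dk^2}{(n-dk)^2}\norm{\rr}^2.\qedhere
\]
\end{proof}

\noindent{\bf Comment.}
If $k\le n/(d+\sqrt n)$, then $n-dk\ge k\sqrt n$, and \eqref{eq:main} implies \eqref{eq:tight}. So a tight estimate can save $\lfloor n/(d+\sqrt n)\rfloor$ labels.

\medskip\noindent{\bf Comment.}
A set with $\norm{\matP_A}_2=1$ is never deleted, because $f(1)=0$. The remaining rows therefore always have rank $d$.

\section{Polynomial Sampling Algorithms}
\label{sec:sampling}

Place the rows around a circle in any order. For $j\in[n]$, let $W_j=\{j,\ldots,j+k-1\}$, with indices taken modulo $n$.

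\begin{center}
\fbox{\begin{minipage}{0.875\linewidth}
\begin{algorithmic}[1]
\State Compute the leverage scores and the $n$ window sums $\ell_{W_j}$.
\State Draw $j\in[n]$ with probability proportional to $f(\min\{1,\ell_{W_j}\})$.
\State Read the labels outside $W_j$ and return the least squares fit to those rows.
\end{algorithmic}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:window}
For $1\le k<n/d$, this algorithm reads $n-k$ labels, achieves \eqref{eq:main}, and runs in time $O(nd^2)$.
\end{theorem}
\begin{proof}
Every index lies in $k$ of the $n$ windows, so Theorem~\ref{thm:main} applies. The leverage scores and the final fit each cost $O(nd^2)$. The rest costs $O(n)$, since $\ell_{W_{j+1}}=\ell_{W_j}-\ell_j+\ell_{j+k}$.
\end{proof}

\noindent{\bf Comment.}
Overestimates of the leverage scores suffice. Suppose $\hat\ell_i\ge\ell_i$ and $\sum_i\hat\ell_i=D<n/k$, and take $\lambda_A=\min\{1,\sum_{i\in A}\hat\ell_i\}$. Lemma~\ref{lem:delete} still applies and $\avg{\lambda_A}\le Dk/n$, so the same proof gives the ratio $1+Dk^2/(n-Dk)^2$.

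\medskip
This completes the label complexity result. It remains to sample from the particular distribution of \cite{GM}, should one want it. From here on, $\cF$ is the family of all $k$-sets and $\lambda_A=\norm{\matP_A}_2$. Like \cite{GM} we use rejection, but our proposal looks only at the largest leverage score in the set. Compute $\matU$ and sort the rows so that $\ell_1\le\cdots\le\ell_n$.

\begin{center}
\fbox{\begin{minipage}{0.875\linewidth}
\begin{algorithmic}[1]
\State Draw $j\in\{k,\ldots,n\}$ with probability proportional to $\binom{j-1}{k-1}/\ell_j$.
\State Let $A$ consist of $j$ and a uniformly random $(k-1)$-subset of $[j-1]$.
\State With probability $\ell_jf(\lambda_A)$ return $A$. Otherwise start a new trial.
\end{algorithmic}
\end{minipage}}
\end{center}

\begin{theorem}\label{thm:exact}
For $1\le k<n/d$, this algorithm returns $A$ with probability $p_A$. The expected number of trials is at most $k/(1-dk/n)^2$.
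\end{theorem}
\begin{proof}
If $j=\max A$, then $\ell_j\le\lambda_A\le k\ell_j$ by \eqref{eq:norms}. The lower bound gives $\ell_jf(\lambda_A)\le1$, so step 3 is valid. The set $A$ is proposed with probability $1/(C\ell_j)$, where the upper bound gives
\[
C=\sum_{B\in\cF}\frac1{\ell_{\max B}}\le k\sum_{B\in\cF}\frac1{\lambda_B}.
\]
So a trial returns $A$ with probability $f(\lambda_A)/C$, which is proportional to $p_A$. The harmonic mean $h=1/\avg{1/\lambda_A}$ satisfies $h\le\avg{\lambda_A}\le dk/n$ by \eqref{eq:balance}. Hence a trial succeeds with probability
\[
\frac{\cZ}{C}\ge\frac hk\avg{f(\lambda_A)}
=\frac{1-2h+h\avg{\lambda_A}}{k}
\ge\frac{(1-h)^2}{k}
\ge\frac{(1-dk/n)^2}{k}.\qedhere
\]
\end{proof}

\noindent{\bf Comment.}
A trial costs $O(n+kd\min\{k,d\})$ and $1-dk/n\ge1/n$, so the expected runtime is polynomial for every input. For $k\le n/(d+\sqrt n)$, the expected number of trials is at most $n/k$. Since $k<n/d\le\mu$, this is below the bound $n\mu/k^2$ in \cite[Section 4]{GM}.

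\appendix
\section{Reweighted $\ell_2$ Regression}
\label{app:weights}

We prove the two side claims made in the discussion. First, the unweighted fit cannot always save a linear number of labels. Take $d=1$ and $n=m+1$, with one point $(x,y)=(\sqrt m,\sqrt m)$ and $m$ points $(1,-1)$. The error of $w$ is $2m(1+w^2)$, so its approximation ratio is $1+w^2$. Delete any $k<n$ points. The new fit is $w=-1$ if the first point is deleted, and $w=k/(2m-k)$ otherwise. In both cases $|w|\ge k/(2n)$, so \eqref{eq:tight} forces $k\le2\sqrt n$. In particular, the linear saving for $d=1$ mentioned in \cite[Section 1.4]{GM} requires a different estimator.

Weights remove this obstacle. We use the usual jackknife weights within small groups, together with the standard device of redrawing a sample until it is well conditioned (see, for example, \cite[Section 3]{B}).

\begin{theorem}
Let $n\ge d^2$. In expected polynomial time and without seeing $\yy$, one can draw weights $s_i\ge0$, of which $k=\lfloor n/28\rfloor$ are zero, such that the minimizer $\ww$ of $\sum_is_i(\xx_i\transp\ww-y_i)^2$ satisfies \eqref{eq:tight}.
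\end{theorem}
\begin{proof}
Let $T$ consist of the $14k\le n/2$ rows of smallest leverage. Then $\sum_{i\in T}\ell_i\le d/2$, and $\ell_i\le2d/n$ for $i\in T$. Split $T$ into $k$ groups of $14$. Independently in each group, give weight $0$ to a uniformly random row and weight $14/13$ to the others. Rows outside $T$ get weight $1$.

For any fixed vectors $\vv_i$, a group contributes $\frac{14}{13}(\bar\vv-\vv_J)$ to $\sum_i(s_i-1)\vv_i$, where $\bar\vv$ is the group mean and $J$ is the row of weight $0$. These contributions are independent with mean zero. Since a variance is at most the second moment,
\begin{equation}\label{eq:variance}
\Exp\Big\|\sum_i(s_i-1)\vv_i\Big\|^2\le\frac{14}{169}\sum_{i\in T}\norm{\vv_i}^2\le\frac1{12}\sum_{i\in T}\norm{\vv_i}^2.
\end{equation}
Apply \eqref{eq:variance} to $\bb=\sum_i(s_i-1)r_i\uu_i$ and, in the Frobenius norm, to $\matM=\sum_i(s_i-1)\uu_i\uu_i\transp$. This gives
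\[
\Exp\norm{\bb}^2\le\frac{d}{6n}\norm{\rr}^2,
\qquad
\Exp\norm{\matM}_F^2\le\frac{d^2}{12n}\le\frac1{12}.
\]
Redraw the weights until $\norm{\matM}_F\le1/2$. This test does not involve $\yy$, and by Markov's inequality it passes with probability at least $2/3$. So the accepted weights satisfy $\Exp\norm{\bb}^2\le\frac{d}{4n}\norm{\rr}^2$.

As in Lemma~\ref{lem:delete}, write $\X\ww-\yy=\rr+\matU\zz$, so the excess error is $\norm{\zz}^2$. The weighted normal equations $\sum_is_i(r_i+\uu_i\transp\zz)\uu_i=\mathbf 0$ read $\zz=-\bb-\matM\zz$. By the triangle inequality $\norm{\zz}\le2\norm{\bb}$, and therefore $\Exp\norm{\zz}^2\le\frac dn\norm{\rr}^2$.
\end{proof}

\end{document}
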